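# A Short Proof of the Strong Convergence of the Prediction-Correction and Relaxed Hybrid Steepest-Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of H. W. Xu's strong convergence theorem for the prediction-correction and relaxed hybrid steepest-descent method (PRH method) in Hilbert space. The feasible set is the fixed point set of a nonexpansive mapping, the operator is Lipschitz and strongly monotone on the range of that mapping, and the parameters satisfy Xu's conditions. One penalty inequality, which does not involve the iteration, turns the error estimate for a single step into a linear recursion. The proof needs no a priori bound on the iterates, no asymptotic regularity, no subsequence of the iterates, and no auxiliary lemma on sequences.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, and the nonempty closed convex set $K$ is the fixed point set of a nonexpansive mapping $T:H\to H$. For an operator $F:H\to H$, the variational inequality $\mathrm{VI}(F,K)$ asks for a point $x^*\in K$ with

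$$\langle F(x^*),x-x^*\rangle\ge 0,\quad \forall x\in K. \tag{1}$$

We assume that, for some constants $0<\eta\le\kappa$,

$$\begin{aligned}\|F(x)-F(y)\|&\le\kappa\|x-y\|,\\ \langle F(x)-F(y),x-y\rangle&\ge\eta\|x-y\|^2,\quad \forall x,y\in T(H).\end{aligned} \tag{2}$$

The hybrid steepest-descent method of Yamada and Deutsch [1, 2] solves (1) by evaluating $T$ in place of the projection $P_K$. Its convergence was studied further by Xu and Kim [3] and Zeng et al. [4]. Three-step relaxed versions were treated by Ding et al. [5] and Yao et al. [6], and a modified and relaxed version (the MRHSD method) in [7]. The PRH method was introduced in [8]. H. W. Xu [9, Theorem 13] proved that it converges strongly without any summability condition on the differences of the parameters. His proof bounds the iterates through a contraction lemma and obtains $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma [10]. It then uses the demiclosedness principle and a lemma on real sequences.

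For related iterations, the shortest direct proofs that we know follow Maingé [11]; see Saejung and Yotkaew [12], He and Yang [13], and recently Barros et al. [14]. They avoid Suzuki's lemma and have four ingredients:

1. an a priori bound on the iterates;
2. a one-step estimate that retains a negative residual term;
3. a weak cluster point argument;
4. a lemma on real sequences that handles a nonmonotone error by selecting subsequences.

Other short arguments reduce the problem to a known Halpern-type theorem [15, 16], and a general convergence result for sequences of operators is given in [17].

In this paper, we prove Xu's theorem with the second and third ingredients alone. The weak cluster point argument is applied once, before the iteration is considered. It shows that for every $\varepsilon>0$ there is $L>0$ with

$$\langle F(Tx),Tx-x^*\rangle+L\|x-Tx\|^2\ge\frac{\eta}{4}\left(\|x-x^*\|^2-\varepsilon\right),\quad\forall x\in H. \tag{3}$$

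Up to a negligible error, one PRH step lowers $\|x_n-x^*\|^2$ by at least a multiple of the left-hand side at $x=x_n$. Since (3) holds on all of $H$, no a priori bound is required. Since it applies at every late step, no subsequence has to be selected.

Several ideas behind this argument are not new. Retaining the residual term is standard in the work following [11]. The fact that bounded approximate fixed points approximately satisfy the variational inequality is used in proof mining [18, 19]. The proof of (3) by contradiction follows the classical pattern of Ehrling's lemma and of the quadratic penalty method, and it contains the usual proof of Browder's demiclosedness principle (cf. [20]). Our contribution is the global form (3) and its use in place of the first and fourth ingredients.

Section 2 proves the penalty inequality, and Section 3 proves the convergence theorem. Section 4 gives an example that explains the choice of the set $T(H)$ in (2). Section 5 contains our conclusions.

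## 2. Preliminaries

Put $\mu=\eta/\kappa^2$. Since $K\subset T(H)$, expanding the square and using (2) shows that $I-\mu F$ is Lipschitz on $K$ with constant $\sqrt{1-\eta^2/\kappa^2}<1$. The solutions of (1) are the fixed points of $P_K(I-\mu F):K\to K$. By Banach's theorem, there is exactly one solution $x^*$.

We translate the origin so that $x^*=0$; that is, we replace $T$ by $T(\cdot+x^*)-x^*$ and $F$ by $F(\cdot+x^*)$. This preserves the hypotheses and the form of the algorithm below. Now $T0=0$, and for all $x\in H$ and $z\in K$,

$$\|Tx\|\le\|x\|,\qquad \|F(Tx)\|\le\kappa\|x\|+\|F(0)\|,\qquad\langle F(0),z\rangle\ge0. \tag{4}$$

**Lemma 1** (penalty inequality). *Assume (2) and $x^*=0$. For every $\varepsilon>0$ there is $L>0$ such that*

$$\langle F(Tx),Tx\rangle+L\|x-Tx\|^2\ge\frac{\eta}{4}\left(\|x\|^2-\varepsilon\right),\quad\forall x\in H. \tag{5}$$

*Proof.* Otherwise, for each integer $k\ge1$, (5) fails with $L=k+\eta/2$ at some point $z_k$. Put $u_k=Tz_k$. Using

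$$\langle F(u_k),u_k\rangle\ge\eta\|u_k\|^2+\langle F(0),u_k\rangle,\qquad \|z_k\|^2\le2\|u_k\|^2+2\|z_k-u_k\|^2,$$

we get

$$\frac{\eta}{2}\|u_k\|^2+k\|z_k-u_k\|^2+\langle F(0),u_k\rangle<-\frac{\eta\varepsilon}{4}. \tag{6}$$

The first two terms are therefore each at most $\|F(0)\|\,\|u_k\|$. Hence $\{u_k\}$ is bounded and $z_k-u_k\to0$. Along a subsequence, $u_k$ converges weakly to some $z$, and (6) gives $\langle F(0),z\rangle\le-\eta\varepsilon/4<0$.

On the other hand, $\|u_k-Tz\|\le\|z_k-z\|\le\|u_k-z\|+o(1)$. Along the same subsequence,

$$\|z-Tz\|^2=\|u_k-Tz\|^2-\|u_k-z\|^2-2\langle u_k-z,z-Tz\rangle\le o(1).$$

Thus $z\in K$, which contradicts (4). $\square$

## 3. Convergence Theorem

We recall the method and Xu's conditions on its parameters.

**Algorithm 2** (see [8, 9]). Fix $t,\rho,\gamma>0$ and sequences $\{\alpha_n\}\subset[0,1)$, $\{\beta_n\},\{\gamma_n\},\{\theta_n\}\subset[0,1]$, and $\{\lambda_n\},\{\lambda_n'\},\{\lambda_n''\}\subset(0,1)$. From any $x_0\in H$, iterate as follows.

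*Prediction:*

$$\begin{aligned}\bar x_n&=\gamma_nx_n+(1-\gamma_n)\left[Tx_n-\lambda''_{n+1}\gamma F(Tx_n)\right],\\ \tilde x_n&=\beta_nx_n+(1-\beta_n)\left[T\bar x_n-\lambda'_{n+1}\rho F(T\bar x_n)\right],\\ \hat x_n&=\theta_n\bar x_n+(1-\theta_n)\tilde x_n.\end{aligned}$$

*Correction:*

$$x_{n+1}=\alpha_n\bar x_n+(1-\alpha_n)y_n,\qquad y_n=T\hat x_n-\lambda_{n+1}tF(T\hat x_n).$$

*Remark 3.* The choice $\theta_n\equiv0$ gives the MRHSD method. In [9] the numbers $t,\rho,\gamma$ are required to be smaller than $2\eta/\kappa^2$; we do not use this restriction.

**Condition 4** ([9, Condition 12]).

1. $0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1$, $\ \beta_n\to1$, and $\gamma_n\to1$.
2. $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.
3. $\max\{\lambda_n',\lambda_n''\}\le\lambda_n$ for all $n\ge1$.

**Theorem 5.** *Let $T:H\to H$ be nonexpansive with $K=\mathrm{Fix}(T)\ne\emptyset$, and let $F$ satisfy (2). Under Condition 4, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to the unique solution $x^*$ of $\mathrm{VI}(F,K)$.*

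*Proof.* As in Section 2, take $x^*=0$. Fix $\varepsilon>0$, let $L$ be given by Lemma 1, and write

$$\lambda=\lambda_{n+1},\qquad \mu_n=2t(1-\alpha_n)\lambda,\qquad r_n=\left(\|x_n\|^2+\varepsilon\right)^{1/2}.$$

The symbol $O(b_n)$ denotes a number or vector of norm at most $Cb_n$, with $C$ independent of $n$. The symbol $o(b_n)$ denotes one of norm at most $\delta_nb_n$, with $\delta_n\to0$. We do not assume that $\{r_n\}$ is bounded.

*Step 1 (prediction).* Since $r_n\ge\sqrt\varepsilon$, (4) shows that $Tw_n$ and $F(Tw_n)$ are $O(r_n)$ whenever $w_n$ is. This applies successively to $w_n=x_n,\bar x_n,\tilde x_n,\hat x_n$. From $\|Tx\|\le\|x\|$ and Condition 4(3), we obtain

$$\begin{aligned}\bar x_n-x_n&=(1-\gamma_n)O(r_n),&\quad\|\bar x_n\|&\le\|x_n\|+(1-\gamma_n)O(\lambda r_n),\\ \tilde x_n-x_n&=(1-\beta_n)O(r_n),&\quad\|\tilde x_n\|&\le\beta_n\|x_n\|+(1-\beta_n)\left[\|\bar x_n\|+O(\lambda r_n)\right].\end{aligned}$$

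Because $\beta_n,\gamma_n\to1$, the points $w_n=\bar x_n$ and $w_n=\tilde x_n$ satisfy

$$w_n=x_n+o(r_n),\qquad\|w_n\|^2\le\|x_n\|^2+o(\lambda r_n^2). \tag{7}$$

By convexity, so does $w_n=\hat x_n$.

*Step 2 (correction).* By (7) and the Lipschitz continuity of $T$ and $F\circ T$,

$$T\hat x_n=Tx_n+o(r_n),\qquad F(T\hat x_n)=F(Tx_n)+o(r_n).$$

Together with (7) and $\lambda\to0$, this gives

$$\begin{aligned}\|y_n\|^2&\le\|\hat x_n\|^2-2t\lambda\langle F(T\hat x_n),T\hat x_n\rangle+O(\lambda^2r_n^2)\\ &\le\|x_n\|^2-2t\lambda\langle F(Tx_n),Tx_n\rangle+o(\lambda r_n^2),\\ \|\bar x_n-y_n\|^2&=\|x_n-Tx_n\|^2+o(r_n^2).\end{aligned} \tag{8}$$

For large $n$ we have $\alpha_n\ge2tL\lambda$, that is, $\alpha_n(1-\alpha_n)\ge L\mu_n$. For these $n$, (7) and (8) yield

$$\begin{aligned}\|x_{n+1}\|^2&=\alpha_n\|\bar x_n\|^2+(1-\alpha_n)\|y_n\|^2-\alpha_n(1-\alpha_n)\|\bar x_n-y_n\|^2\\ &\le\alpha_n\|\bar x_n\|^2+(1-\alpha_n)\|y_n\|^2-L\mu_n\|\bar x_n-y_n\|^2\\ &\le\|x_n\|^2-\mu_n\left[\langle F(Tx_n),Tx_n\rangle+L\|x_n-Tx_n\|^2\right]+o(\lambda r_n^2).\end{aligned} \tag{9}$$

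*Step 3 (convergence).* Since $\limsup\alpha_n<1$, we have $\lambda=O(\mu_n)$. So the last term of (9) is eventually at most $\frac\eta8\mu_n(\|x_n\|^2+\varepsilon)$. By Lemma 1, the bracket is at least $\frac\eta4(\|x_n\|^2-\varepsilon)$. Hence there is $N$ such that, for all $n\ge N$, we have $\eta\mu_n<8$ and

$$\|x_{n+1}\|^2-3\varepsilon\le\left(1-\frac{\eta\mu_n}{8}\right)\left(\|x_n\|^2-3\varepsilon\right). \tag{10}$$

The factors are positive and $\sum_n\mu_n=\infty$, so

$$\|x_{n+1}\|^2-3\varepsilon\le\left(\|x_N\|^2-3\varepsilon\right)\prod_{j=N}^{n}\left(1-\frac{\eta\mu_j}{8}\right)\longrightarrow0.$$

Thus $\limsup\|x_n\|^2\le3\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to0=x^*$. $\square$

*Remark 6.* The hypothesis $\liminf\alpha_n>0$ was used only to ensure that $\alpha_n\ge2tL\lambda_{n+1}$ for large $n$. Theorem 5 therefore remains true if this hypothesis is weakened to $\lambda_{n+1}=o(\alpha_n)$ and the others are kept.

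## 4. A Numerical Example

In [9] the inequalities (2) are displayed for $x,y\in K$, but the proof uses them on $T(H)$, through the contraction estimate of [9, Lemma 6]. Assumption (2) is thus the one on which Xu's proof rests. It holds whenever $F$ is Lipschitz and strongly monotone on $H$, and for $T=P_K$ it is exactly the assumption on $K$. For general $T$, the assumption on $K$ alone is insufficient, as the following exact computation shows.

*Example 7.* Let $H=\mathbb R$, $Tx=\max\{x-1,0\}$, and $F(x)=-x$. Then $K=\{0\}$, and the inequalities (2) hold on $K$ with $\kappa=\eta=1$. Choose

$$t=\rho=\gamma=1,\qquad\alpha_n=\frac12,\qquad\beta_n=\gamma_n=1,\qquad\lambda_n=\lambda_n'=\lambda_n''=\frac{3}{n+4}.$$

Condition 4 holds, and $\bar x_n=\tilde x_n=\hat x_n=x_n$. For $x_n\ge1$ the correction is

$$x_{n+1}=\frac12x_n+\frac12\left(1+\frac{3}{n+5}\right)(x_n-1).$$

Starting from $x_0=6$, induction gives $x_n=n+6$, so the sequence diverges.

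## 5. Conclusions

Under (2) and Condition 4, the strong convergence of the PRH method follows from the penalty inequality (5) and the one-step estimate (9). Apart from the existence of $x^*$, the only nonelementary fact used is that bounded sequences in a Hilbert space have weakly convergent subsequences. The same proof allows arbitrary $t,\rho,\gamma>0$, and it allows $\alpha_n\to0$ provided that $\lambda_{n+1}=o(\alpha_n)$. It gives no explicit rate, because the constant $L$ is obtained by contradiction. Estimating $L$ in terms of $\varepsilon$ for particular mappings $T$ is a natural next question.
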